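# A Marriage Theorem for Sparse Dictionary Learning: Activation Patterns, Spurious Minima, and Sharp Width Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse autoencoders and transcoders are standard tools for separating features stored in superposition, but little is known about where their training can get stuck. Tang et al. (2025) showed that, under extreme sparsity, the loss is biconvex on each region of fixed activation pattern. We ask what the pattern alone says about the local minima in its region, and find that the answer is governed by maximum matchings between features and neurons. Suppose that no neuron is touched by more features than the input dimension. Then, for almost all feature directions, every local minimum exactly reconstructs each feature that is covered by all maximum matchings. Patterns satisfying Hall's marriage condition therefore carry no spurious local minima. Every other pattern carries one for an open set of features, and a single parallelogram relation among features can defeat Hall's condition. For random, equally weighted features in superposition, the loss of every such local minimum equals the number of unmatched features, up to a lower-order term. As a consequence, the region containing a random Top-$k$ initialization has a sharp transition at the cuckoo hashing threshold: $2$ neurons per feature for $k=2$, and about $1.089$ for $k=3$.

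## 1 Introduction

Neural networks often store more concepts than they have dimensions (Elhage et al., 2022). Sparse dictionary learning (SDL) tries to separate these concepts with a wide, sparsely activated hidden layer. Tang et al. (2025) reduce its main variants, in the limit of rare features, to one loss with a term for each feature. They divide parameter space by *activation pattern*, the record of which features activate which neurons, and prove biconvexity on each piece.

Biconvexity does not say which pieces contain traps. Tang et al. study partial minima for patterns in which each feature activates exactly one neuron. However, a Top-$k$ encoder with $k\ge2$ typically produces overlapping patterns, and a partial minimum may be a saddle. Region-by-region results for ReLU networks treat scalar outputs, where each region reduces to linear least squares (Soudry & Carmon, 2016; Karhadkar et al., 2024). SDL has vector outputs, so each region is a sparse matrix factorization problem. Such problems are known to be benign for supports with special block structure (Le et al., 2023).

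In this work, we read a pattern as a bipartite graph and ask: **which graphs can carry a spurious local minimum, and how large is its loss?**

Our contributions are the following.

- We prove that, for generic features and selective neurons, the features misreconstructed by a local minimum violate Hall's condition. This holds at any degree of superposition and includes nonsmooth minima.
- For generic targets, we prove a rank criterion that needs no selectivity. It applies to two-layer ReLU networks with any number of outputs.
- We show that neither Hall's condition nor genericity can be dropped.
- We determine the loss of local minima for random features, simultaneously over all patterns and independently of the width.
- We find the exact expansion factor at which the initial region of a Top-$k$ model changes from having loss of order $n$ everywhere to having only zero-loss interior minima.

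## 2 Preliminaries

### 2.1 The SDL Loss

There are $n$ features, with input directions $w_p^d\in\mathbb R^{n_p}$, target directions $w_r^d\in\mathbb R^{n_r}$ and weights $M_d>0$. The directions are the columns of $W_p$ and $W_r$, and $\Lambda=\operatorname{diag}(\sqrt{M_d})$.

**Definition 2.1 (Activation).** Fix $k\ge1$ and $\tau\ge0$. The map $\sigma:\mathbb R^{n_q}\to\mathbb R^{n_q}$ keeps the $k$ largest of the entries exceeding $\tau$, or all of them if there are fewer than $k$. It sets the other entries to zero. Ties are broken by index.

This covers ReLU ($k=n_q$, $\tau=0$), JumpReLU ($k=n_q$), and Top-$k$ composed with ReLU ($\tau=0$), which we call Top-$k$.

**Definition 2.2 (Loss).** For an encoder $W_E\in\mathbb R^{n_q\times n_p}$, let $Z=Z(W_E)$ have columns $\sigma(W_Ew_p^d)$. For a decoder $W_D\in\mathbb R^{n_r\times n_q}$, the *residual* and the *loss* are
$$R=(W_r-W_DZ)\Lambda,\qquad L=\|R\|_F^2=\sum_{d=1}^nM_d\|w_r^d-W_D\sigma(W_Ew_p^d)\|^2 .$$

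This is the approximate loss $\tilde{\mathcal L}_{\rm SDL}$ of Tang et al. Local minima are taken jointly in $(W_D,W_E)$, and are *spurious* if they are not global.

### 2.2 Activation Patterns and Matchings

**Definition 2.3 (Pattern).** The pattern of $W_E$ is $\mathcal P=(\mathcal F_1,\dots,\mathcal F_{n_q})$, where $\mathcal F_i=\{d:Z_{id}>0\}$. The encoders with pattern $\mathcal P$ form the region $\Omega_{\mathcal P}$. For $B\subseteq[n]$, put $N(B)=\{i:\mathcal F_i\cap B\ne\emptyset\}$.

**Definition 2.4 (Deficiency).** A set of features is *matchable* if its members can be assigned distinct neurons that they activate. Let $\nu(\mathcal P)$ be the largest size of a matchable set. The *deficiency* is $\delta(\mathcal P)=n-\nu(\mathcal P)$, and $\mathcal P$ is a *Hall pattern* if $\delta(\mathcal P)=0$. A *missed set* is the complement of a matchable set of size $\nu(\mathcal P)$.

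We use three classical facts (Lovász & Plummer, 1986).

- **(M1)** $\delta(\mathcal P)=\max_B(|B|-|N(B)|)$.
- **(M2)** In a matrix supported on $\mathcal P$, every independent set of columns is matchable. Almost every such matrix has rank $\nu(\mathcal P)$.
- **(M3)** Every matchable set extends to one of size $\nu(\mathcal P)$. Hence, if $T\subseteq B$ is matchable and $|T|=|N(B)|$, then $B\setminus T$ lies in a missed set.

### 2.3 Assumptions

Unless stated otherwise, all directions are unit vectors. A sparse autoencoder (SAE) has $W_r=W_p$, and a transcoder has separate $W_p$ and $W_r$. *Random features* have independent, uniformly distributed directions, subject to $W_r=W_p$ for an SAE. "Almost all features" refers to this distribution. Statements that do not name a model hold for both.

**Definition 2.5 (Light Encoder).** Feature $d$ *touches* neuron $i$ at $W_E$ if every neighborhood of $W_E$ contains an encoder at which $d$ activates $i$. The encoder is *light* if each neuron is touched by at most $n_p$ features.

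In the interior of $\Omega_{\mathcal P}$, this just says that $|\mathcal F_i|\le n_p$ for all $i$. In a 768-dimensional representation, each neuron may respond to 768 features, and $n$ is unrestricted. If $n\le n_p$, every encoder is light.

## 3 Theoretical Results

Section 3.1 states the marriage theorem, and Section 3.2 gives a version without lightness. Section 3.3 treats the converse. Section 3.4 computes the loss of local minima, and Section 3.5 derives the width thresholds. All proofs are in Appendix C.

### 3.1 A Marriage Theorem for Local Minima

**Theorem 3.1 (Marriage Theorem).** *Fix the dimensions, the weights and $\sigma$. For almost all features, the following holds at every local minimum with a light encoder. Let $\mathcal P$ be its pattern and let $B=\{d:W_D\sigma(W_Ew_p^d)\ne w_r^d\}$.*

1. *The rows of $Z[N(B),B]$ are linearly independent, and*
$$\operatorname{rank}R\le|B|-|N(B)|\le\delta(\mathcal P).$$
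2. *Every feature that is covered by all maximum matchings is reconstructed exactly.*

*In particular, if $\mathcal P$ is a Hall pattern, then $L=0$.*

The features that a local minimum gets wrong thus share fewer neurons than their number. Polysemanticity alone does not create a trap, since every neuron of a Hall pattern may be polysemantic.

**Remark (Partial Minima).** The theorem fails for partial minima, which are optimal in each of $W_D$ and $W_E$ separately. Take a ReLU SAE with two neurons and two independent, equally weighted features. Let all four activations be $1$, and let both decoder columns be $(w_r^1+w_r^2)/4$. Both gradients vanish, so this is a partial minimum of positive loss in a Hall region.

We do not use the prevalence theorem of Tang et al., which needs an extra hypothesis. For two orthonormal features and the pattern $(\{1,2\},\emptyset)$, stationarity makes the first decoder column a positive eigenvector of $\operatorname{diag}(M_1,M_2)$. A partial minimum with that pattern therefore exists only if $M_1=M_2$.

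### 3.2 A Rank Criterion for Dense Patterns

Let $\rho(\mathcal P)$ be the largest rank of $Z(W_E)$ over $\Omega_{\mathcal P}$.

**Theorem 3.2 (Rank Criterion).** *Fix the weights, $\sigma$ and an arbitrary $W_p$. For Lebesgue-almost every $W_r\in\mathbb R^{n_r\times n}$, every local minimum whose encoder is interior to a region $\Omega_{\mathcal P}$ satisfies*
$$\operatorname{rank}R\le n-\rho(\mathcal P).$$
*Moreover, if $k\le n_p$, then for almost every $W_p$ each region with nonempty interior has $\rho(\mathcal P)=\nu(\mathcal P)$.*

It is classical that a local minimum has zero loss if its own activation matrix has rank $n$. By Theorem 3.2, it is enough that *some* encoder in the same region has this rank.

### 3.3 Hall's Condition and Genericity Are Both Needed

**Theorem 3.3 (Every Other Pattern Can Trap).** *Let $n_q\ge n$ and $n_p=n_r\ge n$. Let $\mathcal P$ have $\delta(\mathcal P)>0$, with each feature in at most $k$ of the sets $\mathcal F_i$. There are weights, and a nonempty open set of SAE features, for which a spurious local minimum has its encoder in the interior of $\Omega_{\mathcal P}$.*

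Hall's condition is therefore the exact dimension-free criterion. The pattern in Theorem 3.3 need not have a dead neuron, so resampling dead neurons cannot remove every trap.

**Theorem 3.4 (A Parallelogram Creates a Trap).** *In $\mathbb R^7$, let*
$$y_2=e_1+e_2,\quad y_4=e_3+e_4,\quad y_1=y_2+e_5,\quad y_3=y_4+e_5,\quad y_{5},y_6=e_5+e_6\pm\varepsilon e_7 .$$
*Consider the six-neuron ReLU SAE with directions $y_d/\|y_d\|$ and weights $\|y_d\|^2$. For all small $\varepsilon>0$, it has a spurious local minimum in the interior of the region of the Hall pattern*
$$(\{1,2\},\{1,2\},\{3,4\},\{3,4\},\{1,3,5,6\},\{5,6\}).$$

The only linear relation among these features is the analogy $y_1-y_2=y_3-y_4$. It pins the fifth neuron to the common offset, which prevents that neuron from separating features 5 and 6. Exactly reconstructed features can thus hold others in a trap. The main step in the proof of Theorem 3.1 shows that this happens only on a null set.

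### 3.4 The Loss Counts Unmatched Features

Let $\delta_-(\mathcal P)$ and $\delta_+(\mathcal P)$ be the smallest and largest values of $\sum_{d\in S}M_d$ over missed sets $S$.

**Theorem 3.5 (Loss of a Local Minimum).** *Take random features with $2\le n_r\le n$ and all $M_d\le1$. Put*
$$\eta=C\sqrt{nk\log n/n_r},$$
*where $C$ is a suitable absolute constant. With probability at least $1-e^{-n}$, the following hold for all patterns $\mathcal P$ at once.*

1. *Every point with pattern $\mathcal P$ has $\sqrt L\ge\sqrt{\delta_-(\mathcal P)}-\eta$.*
2. *Every local minimum with a light encoder and pattern $\mathcal P$ has $\sqrt L\le\sqrt{\delta_+(\mathcal P)}+\eta$. The same bound holds for every encoder in $\Omega_{\mathcal P}$ with $\operatorname{rank}Z=\nu(\mathcal P)$, paired with an optimal decoder.*

For $M_d=1$ and $n_r\gg k\log n$, every local minimum with a light encoder therefore satisfies
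$$L=\delta(\mathcal P)+o(n),$$
and is within $o(n)$ of the best loss in its region. For comparison, the zero decoder has loss $n$.

The number of features may be as large as $\exp(o(n_r/k))$. Some restriction on $k/n_r$ is necessary: for $k=n_r$, the SAE with encoder rows $\pm e_j$ has zero loss and deficiency at least $n-2n_r$.

### 3.5 Sharp Width Thresholds at Initialization

Define
$$\Delta_k(c)=\max_{x\ge0}\left[(1-e^{-x})^k-\frac{1-(1+x)e^{-x}}{c}\right],\qquad c_k=\inf_{x>0}\frac{1-(1+x)e^{-x}}{(1-e^{-x})^k}.$$
Then $\Delta_k(c)>0$ exactly when $c>c_k$. The number $c_k$ is the load threshold of cuckoo hashing with $k$ choices.

**Theorem 3.6 (Width Threshold).** *Fix $k\ge1$ and $c>0$. Take Top-$k$ activation and random features, with $M_d=1$, $n=\lfloor cn_q\rfloor\to\infty$ and $\log^5n\ll n_p=n_r\le n$. Draw the rows of $W_E$ independently and uniformly from the unit sphere, and let $\mathcal P$ be its pattern. The following hold with probability tending to one.*

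1. *If $c<c_k$, then $\mathcal P$ is a Hall pattern, and every local minimum in the interior of $\Omega_{\mathcal P}$ has zero loss. The untrained encoder itself admits a zero-loss decoder, although all entries of $W_EW_p$ are $o(1)$.*
2. *If $c>c_k$, then the infimum of $L$ over the region is $(\Delta_k(c)+o(1))n$. Any local minimum in its interior also has loss $(\Delta_k(c)+o(1))n$.*

| $k$ | 1 | 2 | 3 | 4 |
|---|---|---|---|---|
| critical $n_q/n=1/c_k$ | $\infty$ | 2 | 1.089 | 1.024 |

Partition patterns correspond to $k=1$, the only case in which no constant expansion factor suffices. For $k\ge2$, the matching that removes spurious minima also makes zero loss uninformative, because it is attained by an encoder nearly orthogonal to every feature.

## 4 Conclusion

We have related the local minima of the extreme-sparsity SDL loss to matchings in the activation pattern. For generic features and light encoders, maximum matchings identify features that must be reconstructed, and Hall's condition characterizes the patterns that cannot trap. For random, equally weighted features, the deficiency gives the loss to leading order. This turns a question about a nonconvex landscape into one about random bipartite graphs, and yields exact width thresholds for Top-$k$ models.

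## A Related Works

### A.1 Sparse Dictionary Learning

The loss and its regions come from Tang et al. (2025). Dorrell (2026) derives necessary optimality conditions for $\ell_1$-penalized dictionaries, and a convex reformulation at width quadratic in the number of samples. Korznikov et al. (2026) find empirically that SAEs with frozen random components are competitive. Theorem 3.6 gives a width threshold for such an effect in the present model.

The closest combinatorial result is due to Sitharam et al. (2014). They characterize generic solvability of exact dictionary learning with prescribed $k$-element supports, allowing complex solutions. In our notation their condition is $(n_r-k)|B|\le(n_r-1)|N(B)|$, which tends to Hall's condition as $n_r\to\infty$. It concerns exact solutions and does not address local minima.

### A.2 Optimization Landscapes

Le et al. (2023) obtain benign landscapes for fixed-support factorization when the rank-one supports are identical or disjoint, and for an extension of this class. They constrain both factors and allow all targets. We leave one factor free and allow arbitrary overlaps. Theorem 3.4 shows that some targets must then be excluded.

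Soudry & Carmon (2016) and Karhadkar et al. (2024) exclude bad minima through the rank of the Jacobian. With one output and nonzero output weights, this rank is constant on a region. With vector outputs it is not, as the remark in Section 3.1 illustrates. Conditions on the rank of the activations at the point itself appear in Nguyen & Hein (2017). Safran & Shamir (2016) study the quality of the region containing a random initialization.

Moving the decoder along a linear dependence among neurons, as in Lemma C.2, is a known device (Laurent & von Brecht, 2018; Venturi et al., 2019). The new step is to delete the exactly fitted data first, which makes more dependences available.

### A.3 Random Matchings

The constants $c_k$ and the limits $\Delta_k$ are known (Dietzfelbinger et al., 2010; Fountoulakis & Panagiotou, 2012; Frieze & Melsted, 2012; Bordenave et al., 2013; Lelarge, 2012). Our contribution is to show that they govern the SDL loss.

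## B Limitations

- **Objective.** We study the unpenalized extreme-sparsity loss. Co-occurring features or sparsity penalties may change its local minima.
- **Lightness.** For SAEs, we do not know whether lightness can be removed. Theorem 3.2 removes it for generic targets, at interior points only.
- **Dynamics.** Theorem 3.6 describes the initial region. Training may leave that region, and we prove no convergence result.

## C Proofs of the Theorems

Throughout, $Y=W_r\Lambda$, $X=Z\Lambda$ and $D=W_D$, so that $R=Y-DX$. We write $\Pi_U$ for the orthogonal projector onto $U$, and $\mathbb R^B$ for the vectors supported on $B$.

### C.1 Three Lemmas

**Lemma C.1 (Releasing Generic Constraints).** *Let $\Theta$ be a finite-dimensional real vector space, and let $g:\Theta\to\mathbb R$ and $\psi:\Theta\to\mathbb R^s$ be polynomial. Call $y$ exceptional if some critical point of $g$ lies in $\psi^{-1}(y)$ and is a local minimum of $g$ on $\psi^{-1}(y)$, but not on $\Theta$. The exceptional values form a null set.*

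*Proof.* A polynomial has finitely many critical values. Fix one, $\gamma$, and put $A=\{g<\gamma\}$.

We apply Hardt's triviality theorem (Bochnak et al., 1998, Theorem 9.3.2). It partitions $\mathbb R^s$ into finitely many semialgebraic sets $T$. For each there are sets $F'\subseteq F$ and a homeomorphism $h:T\times F\to\psi^{-1}(T)$ with
$$\psi(h(y,f))=y,\qquad h(T\times F')=A\cap\psi^{-1}(T).$$
Almost every $y$ is interior to its set $T$. Fix such a $y$.

Suppose that $\omega=h(y,f)$ has $g(\omega)=\gamma$ and is not a local minimum on $\Theta$. Choose $\omega_j\in A$ tending to $\omega$. For large $j$ we have $\psi(\omega_j)\in T$, so $\omega_j=h(y_j,f_j)$ with $f_j\in F'$ and $f_j\to f$. The points $h(y,f_j)$ lie in $A\cap\psi^{-1}(y)$ and tend to $\omega$. Hence $\omega$ is not a local minimum on $\psi^{-1}(y)$ either. ∎

Now fix subspaces $V_1,\dots,V_{n_q},U$ of $\mathbb R^n$. Let $\Theta$ consist of the pairs $(D,X)$ in which row $i$ of $X$ lies in $V_i$ for every $i$. Put
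$$g(D,X)=\|(Y-DX)\Pi_U\|_F^2,\qquad\psi(D,X)=DX\Pi_{U^\perp},$$
where $\psi$ takes values in the space of matrices with rows in $U^\perp$.

Call $Y$ *$U$-regular* if $Y\Pi_{U^\perp}$ is not exceptional for $(g,\psi)$. The function $g$ depends only on $Y\Pi_U$. So, for each value of $Y\Pi_U$, almost every value of $Y\Pi_{U^\perp}$ gives a $U$-regular matrix. The irregular matrices form a semialgebraic set, by the Tarski–Seidenberg theorem. This set is therefore measurable, and it is null by Fubini's theorem.

**Lemma C.2 (Independence).** *Let $Y$ be $U$-regular. Let $(D,X)$ be a local minimum of $\|Y-DX\|_F^2$ on $\Theta$ whose residual $R$ has its rows in $U$. Then $RX^\top=0$, and the rows of $X\Pi_U$ indexed by $\{i:RV_i\ne0\}$ are linearly independent.*

*Proof.* Stationarity in $D$ gives $RX^\top=0$.

The objective equals $g+\|\psi-Y\Pi_{U^\perp}\|_F^2$. At $(D,X)$, the second term and its gradient vanish. Thus $(D,X)$ is a critical point of $g$ and a local minimum of $g$ on $\psi^{-1}(Y\Pi_{U^\perp})$. By regularity, it is a local minimum of $g$ on $\Theta$.

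Suppose that $c^\top X\Pi_U=0$. Replacing $D$ by $D+vc^\top$ does not change $(Y-DX)\Pi_U=R$. For all small $v$, the new point is therefore also a local minimum of $g$. Writing $D_i$ for column $i$ of $D$, stationarity in row $i$ of $X$ gives
$$(D_i+c_iv)^\top Rx=0\qquad\text{for all }x\in V_i\text{ and all small }v.$$
Hence $c_iRV_i=0$, so $c_i=0$ whenever $RV_i\neq0$. ∎

**Lemma C.3 (Lifting).** *Suppose that any $n_p$ or fewer columns of $W_p$ are independent, and let $W_E$ be light with pattern $\mathcal P$. For small $\epsilon>0$, every $Z'$ supported on $\mathcal P$ with $\max|Z'_{id}-Z_{id}|<\epsilon$ equals $Z(W_E')$ for some $W_E'=W_E+O(\epsilon)$.*

*Proof.* The features touching a neuron are independent, so we can prescribe their pre-activations separately. Set those of active pairs to $Z'_{id}$, and lower those of touching inactive pairs by $2\epsilon$. This changes $W_E$ by $O(\epsilon)$. Pairs that do not touch remain inactive.

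Fix a feature, with old and new active sets $A$ and $A'$. Suppose that $j\in A'\setminus A$. Then the pre-activation of $j$ was lowered, so it exceeded $\tau$ before the change, which forces $|A|=k$. But all members of $A$ now strictly outrank $j$, a contradiction. Thus $A'\subseteq A$. The entries in $A$ still exceed $\tau$, so $|A'|\ge|A|$. Hence $A'=A$. ∎

### C.2 Proof of Theorem 3.1

**Step 1: The exceptional features.** For each pattern $\mathcal P$ and each $B\subseteq[n]$, take $V_i=\mathbb R^{\mathcal F_i}$ and $U=\mathbb R^B$. These spaces do not depend on $W_p$, so the constraint $W_p=W_r$ causes no difficulty.

Fix the columns of $Y$ in $B$. Rescaling the columns of $X$ outside $B$ by positive factors is an automorphism of $\Theta$. It preserves $g$ and rescales the columns of $\psi$. The null set of exceptional values is thus invariant under rescaling each column. By polar coordinates, it is also null in the product of spheres of radii $\sqrt{M_d}$.

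There are finitely many pairs $(\mathcal P,B)$. So, for almost all features, $Y$ is regular for all of them and $W_p$ satisfies the hypothesis of Lemma C.3.

**Step 2: The rank bound.** By Lemma C.3, a local minimum with a light encoder gives a local minimum $(D,X)$ on $\Theta$. The nonzero columns of $R$ are those in $B$, so $RV_i\ne0$ exactly when $i\in N(B)$.

By Lemma C.2, the matrix $X[N(B),B]$ has independent rows, and hence so does $Z[N(B),B]$. The kernel of $X[N(B),B]$ has dimension $|B|-|N(B)|$ and contains the rows of $R$, restricted to $B$. Together with (M1), this proves part 1.

**Step 3: Individual features.** Let $d\in B$. Some row of $R$ is a kernel vector with nonzero entry at $d$. Therefore $X[N(B),B]$ has a column basis $T\subseteq B\setminus\{d\}$, and $|T|=|N(B)|$. By (M2) and (M3), $d$ lies in a missed set. ∎

### C.3 Proof of Theorem 3.2

**Step 1: Reduction.** For each pattern, put
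$$V_i=\left\{\bigl(\mathbf 1_{d\in\mathcal F_i}\sqrt{M_d}\,\langle e,w_p^d\rangle\bigr)_{d\in[n]}:e\in\mathbb R^{n_p}\right\}.$$
Near an interior point of $\Omega_{\mathcal P}$, the map $W_E\mapsto X$ agrees with a linear surjection onto $\prod_iV_i$, so it is open. An interior local minimum thus gives a local minimum on $\Theta$. Almost every $Y$ is regular for all patterns and all of the finitely many spaces $U_I=(\sum_{i\in I}V_i)^\perp$, where $I\subseteq[n_q]$.

**Step 2: Counting dimensions.** Take $I=\{i:RV_i=0\}$. The rows of $R$ lie in $U_I$. Lemma C.2 gives $n_q-|I|$ independent vectors in $U_I$ orthogonal to these rows, so
$$n_q-|I|+\operatorname{rank}R\le\dim U_I .$$
Any matrix whose $i$th row lies in $V_i$ for all $i$ has rank at most $(n-\dim U_I)+(n_q-|I|)$. Hence $\rho(\mathcal P)\le n-\operatorname{rank}R$.

**Step 3: Generic inputs.** Let $k\le n_p$ and fix a maximum matching. The corresponding minor of $(\mathbf 1_{d\in\mathcal F_i}(W_EW_p)_{id})$ is a polynomial in $(W_E,W_p)$, homogeneous in each column of $W_p$.

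This polynomial is nonzero. Indeed, take the rows of $W_E$ in general position. Choose each matched $w_p^d$ to have pre-activation $1$ at its partner and $0$ at its at most $k-1$ other neurons. The minor is then $\pm1$.

For almost every $W_p$, the minor is therefore a nonzero polynomial in $W_E$, and cannot vanish on an open set. This gives $\rho\ge\nu$, and (M2) gives $\rho\le\nu$. ∎

### C.4 Proof of Theorem 3.3

**Step 1: A manifold of kernels.** Among matrices supported on $\mathcal P$, consider those of rank $\nu(\mathcal P)$ whose entries on $\mathcal P$ exceed $\tau$. They form a nonempty open set, on which $\pi(X)=\Pi_{\ker X}$ is smooth. Choose $X_0$ where the differential of $\pi$ has maximal rank. By the constant rank theorem, some neighborhood of $X_0$ is mapped onto an embedded manifold $\mathcal N$. Put $\Pi_0=\pi(X_0)$.

**Step 2: The features.** Let $G_0=I-\frac12\Pi_0$ and $M_d=(G_0)_{dd}$. Choose $W_0$ with $\Lambda W_0^\top W_0\Lambda=G_0$. Its columns are independent unit vectors. For $\Pi\in\mathcal N$,
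$$\operatorname{tr}(G_0\Pi)=\tfrac12\delta(\mathcal P)+\tfrac14\|\Pi-\Pi_0\|_F^2 .$$
Choose $r>0$ so that $\{\Pi\in\mathcal N:\|\Pi-\Pi_0\|_F\le r\}$ is compact. For all features close to $W_0$, the matrix $G=Y^\top Y$ is positive definite, and $\operatorname{tr}(G\Pi)$ attains its minimum over this set at some $\pi(X_*)$ with $\|\pi(X_*)-\Pi_0\|_F<r$. Here $X_*$ lies in the chosen neighborhood of $X_0$.

**Step 3: The trap.** For all $D$, and all $X$ near $X_*$ supported on $\mathcal P$,
$$\|Y-DX\|_F^2\ge\operatorname{tr}(G\pi(X))\ge\operatorname{tr}(G\pi(X_*))>0.$$
The first two inequalities are equalities at $(YX_*^+,X_*)$.

Since the features are independent, some encoder has pre-activations $(X_*\Lambda^{-1})_{id}$ on $\mathcal P$ and $-1$ elsewhere. Because $M_d\le1$, the former exceed $\tau$, so this encoder is interior to $\Omega_{\mathcal P}$. It gives a local minimum of positive loss. Assigning one neuron to each feature gives zero loss, so the minimum is spurious. ∎

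### C.5 Proof of Theorem 3.4

**Step 1: The point.** Let $X_0$ be the $6\times6$ zero-one matrix of the pattern, and put
$$a=(1,-1,-1,1,0,0)^\top,\qquad b=(0,0,0,0,1,-1)^\top.$$
Then $Y$ is $X_0$ with the extra row $\varepsilon b^\top$. Also $\ker X_0=\operatorname{span}(a,b)$ and $\ker Y=\operatorname{span}(a)$.

The matrix $2X_0-\mathbf 1\mathbf 1^\top$ annihilates $a$, so it equals $W_EY$ for some $W_E$. This encoder is interior to the region and has $X=X_0$. Take the decoder to be $I_6$ with an extra zero row. The loss is $2\varepsilon^2$.

**Step 2: Local minimality.** A nearby decoder consists of a matrix $H$ near $I_6$ and a last row $h^\top$. A nearby encoder gives an $X$ near $X_0$ with the same support. With $s=\|X_0-HX\|_F$ and $t=\|h^\top X\|$,
$$L-2\varepsilon^2=s^2+t^2-2\varepsilon\,h^\top Xb .$$
The implied constants below do not depend on $\varepsilon$. Since $X_0a=X_0b=0$, both $\|Xa\|$ and $\|Xb\|$ are $O(s)$. The support of $X$ gives
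$$(h^\top X)_1-(h^\top X)_2=h_1(Xa)_1+h_2(Xa)_2+h_5X_{51},$$
$$(h^\top X)_5=h_5X_{55}+h_6X_{65}.$$
Since $X_{51}$ and $X_{65}$ are near $1$, both $h_5$ and $h_6$ are $O(s+t)$. The vector $Xb$ is supported on coordinates 5 and 6, so $h^\top Xb=O(s^2+t^2)$. For small $\varepsilon$, it follows that $L\ge2\varepsilon^2$ near our point.

**Step 3: Spuriousness.** Matching feature $d$ to neuron $d$ shows that the pattern is Hall. The features in each $\mathcal F_i$ are independent, so nearby encoders realize every nearby $X$ with this support. By (M2), some such $X$ is invertible, and then $D=YX^{-1}$ has zero loss. ∎

### C.6 Proof of Theorem 3.5

Let $\mathcal K$ be the set of projectors $\Pi_{\ker A}$, where $A$ has $n$ columns and at most $k$ nonzero entries in each column.

**Step 1: A small net.** After deleting rows, we may assume that $A$ has at most $n$ rows and that they are independent. There are at most $(n+1)^{nk+1}$ possible shapes and supports. Fix one, and let $q=\det(AA^\top)>0$.

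Since $\Pi=I-A^\top(AA^\top)^{-1}A$, the functions
$$q\,(\Pi_{ab}-j/n^2),\qquad a,b\in[n],\quad j\in\mathbb Z,\quad|j|\le n^2,$$
are at most $3n^4$ polynomials of degree at most $2n$ in at most $nk$ variables. Any $m$ polynomials of degree at most $\ell$ in $p$ variables realize at most $(C_0\ell m)^p$ sign vectors in $\{-,0,+\}^m$ (Pollack & Roy, 1993).

Two projectors with the same sign vector differ by at most $n^{-2}$ in each entry. Thus $\mathcal K$ has a $1/n$-net, in Frobenius norm, of size at most $\exp(C_1nk\log n)$.

**Step 2: Uniform concentration.** For fixed $\Pi$, the function $W_r\mapsto\|W_r\Lambda\Pi\|_F$ is 1-Lipschitz and has second moment $\|\Lambda\Pi\|_F^2$. A 1-Lipschitz function on a product of unit spheres in $\mathbb R^{n_r}$ deviates from its root mean square by more than $t$ with probability at most $C_2e^{-c_0n_rt^2}$. This follows from the tensorized logarithmic Sobolev inequality (Ledoux, 2001).

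Take a union bound over the net. Passing from the net to $\mathcal K$ costs at most $2$, because $\|W_r\|_{\rm op}\le\sqrt n$. This cost is absorbed in $\eta$, since $n_r\le n$. With probability at least $1-e^{-n}$, we obtain
$$\bigl|\,\|Y\Pi\|_F-\|\Lambda\Pi\|_F\bigr|\le\eta\qquad\text{for all }\Pi\in\mathcal K.\tag{1}$$

**Step 3: Averaging over bases.** Let the columns of $Q$ be an orthonormal basis of $\ker A$. For $|S|=\dim\ker A$, let $Q_S$ be the square submatrix with rows $S$. The Cauchy–Binet formula gives $\sum_S\det(Q_S)^2=1$ and $\sum_{S\ni d}\det(Q_S)^2=\Pi_{dd}$. Hence
$$\|\Lambda\Pi\|_F^2=\sum_S\det(Q_S)^2\sum_{d\in S}M_d.\tag{2}$$
A set $S$ contributes exactly when no nonzero kernel vector vanishes on it. Equivalently, its complement is a column basis of $A$.

**Step 4: Arbitrary encoders.** Take $A=X$, and note that $\min_DL=\|Y\Pi_{\ker X}\|_F^2$. By (M2) and (M3), each contributing $S$ contains a missed set. So (2) is at least $\delta_-(\mathcal P)$, and (1) gives part 1.

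If $\operatorname{rank}X=\nu(\mathcal P)$, each contributing $S$ is itself a missed set. This gives the second assertion of part 2.

**Step 5: Local minima.** Let $B$ be as in Theorem 3.1, and let $\Pi$ project onto $\ker X\cap\mathbb R^B$. This space contains the rows of $R$, so $R=R\Pi=Y\Pi$.

The same space is the kernel of the block diagonal matrix with blocks $X[N(B),B]$ and $I_{[n]\setminus B}$. Thus $\Pi\in\mathcal K$, and the contributing sets are $B\setminus T$, where $T$ is a column basis of $X[N(B),B]$.

Theorem 3.1 gives $|T|=|N(B)|$ almost surely. By (M2) and (M3), each $B\setminus T$ lies in a missed set. So (2) is at most $\delta_+(\mathcal P)$, and (1) completes the proof. ∎

### C.7 Proof of Theorem 3.6

Write $m=n_q$. "With high probability" means with probability tending to one.

**Step 1: Known facts about uniform patterns.** Suppose that each of $\lfloor cm\rfloor$ features independently chooses a uniform $k$-subset of $[m]$.

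- **(H1)** The deficiency divided by $cm$ tends to $\Delta_k(c)$ in probability.
- **(H2)** If $c<c_k$, the deficiency is zero with high probability.

For $k\ge3$, these are Theorems 2 and 1 of Lelarge (2012), with unit capacities. His Theorem 2 also covers $k=2$. He takes the subsets to be distinct. This is immaterial here, since there are $O_{\mathbb P}(1)$ repetitions for $k=2$, and none with high probability for $k\ge3$. His optimization is over $x\le ck$, beyond which the expression defining $\Delta_k$ decreases.

For $k=2$, (H2) is the classical fact that each component of a subcritical random multigraph has at most one cycle. For $k=1$, we have $c_1=0$, and (H1) counts the $(1-e^{-c}+o(1))m$ occupied neurons.

**Step 2: Top-$k$ sets are nearly uniform.** With high probability, distinct encoder rows have inner products at most $\mu=C\sqrt{\log m/n_p}$ in absolute value. Fix such an encoder, and note that $\mu\log^2m\to0$.

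By scale invariance, we may replace a feature by a standard Gaussian vector. Its pre-activations $\xi_i$ are then standard normal, with correlations at most $\mu$ in absolute value. For a $k$-set $A$, let $q_A$ be the probability that $A$ is the active set. We claim that, uniformly in $A$,
$$q_A=(1+o(1))\binom mk^{-1}.\tag{3}$$

Put $T=\sqrt{2(k+1)\log m}$. The event $\max_{i\in A}\xi_i>T$ has probability $O(m^{-k-1})$. On $[0,T]^k$, the density of $\xi_A$ is $(1+o(1))\varphi$, where $\varphi$ is the standard Gaussian density.

Condition on $\xi_A=x\in[0,T]^k$. For $j\notin A$ we can write $\xi_j=a_j+s_j\zeta_j$, with $a_j=O(\mu T)$ and $s_j=1-O(\mu^2)$. Here the $\zeta_j$ are standard normal, with correlations at most $\beta=2\mu$ in absolute value.

Let $g_0$ and the $g_j$ be further independent standard normals, with distribution function $\Phi$. Slepian's inequality says that raising correlations raises the probability that a Gaussian maximum lies below a given level. It yields
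$$\Pr(\max_j\zeta_j<u)\le\Pr\bigl(\sqrt{1-\beta}\,\max_jg_j+\sqrt\beta\,g_0<u\bigr),$$
$$\Phi(u)^{m-k}\le\Pr\bigl(\sqrt{1-\beta}\,\max_j\zeta_j+\sqrt\beta\,g_0<u\bigr).$$
Since $\Pr(g_0<-T)\le m^{-k-1}$, there is $h=O(\sqrt\mu\,T)$ such that, with $t=\min_ix_i$,
$$\Phi(t-h)^{m-k}-m^{-k-1}\le\Pr\Bigl(\max_{j\notin A}\xi_j<t\Bigm|\xi_A=x\Bigr)\le\Phi(t+h)^{m-k}+m^{-k-1}.$$

Integrate over $[0,T]^k$ and shift all coordinates by $\pm h$. Since $hT\to0$, the shift changes $\varphi$ by a factor $1+o(1)$. Extending the integral to $\mathbb R^k$ adds at most $O(m^{-k-1})+\Phi(h)^{m-k}=o(m^{-k})$. Finally, by symmetry among $m$ independent normals,
$$\int_{\mathbb R^k}\varphi(x)\,\Phi(\min_ix_i)^{m-k}\,dx=\binom mk^{-1}.$$
This proves (3).

**Step 3: Coupling.** Given a feature, the signs of its pre-activations under the random encoder are independent and fair. So, with high probability, every feature activates exactly $k$ neurons. Given this event and the encoder, the active sets are independent, with law proportional to $q_A$.

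By (3), this law can be sampled by drawing uniform $k$-sets and rejecting each with probability $o(1)$. With high probability, the pattern is therefore obtained from the first $n+o(n)$ draws by deleting $o(n)$ of them.

Adding or deleting a feature changes the deficiency by at most one, so (H1) gives
$$\delta(\mathcal P)=(\Delta_k(c)+o(1))n.$$
Deletion preserves Hall's condition. If $c<c_k$, applying (H2) at some $c'\in(c,c_k)$ shows that $\mathcal P$ is Hall. The same coupling and a binomial tail bound give $\max_i|\mathcal F_i|\le\log m\le n_p$. Thus every interior point of $\Omega_{\mathcal P}$ is light.

**Step 4: The loss.** For each pattern with all $|\mathcal F_i|\le n_p$, masking $W_EW_p$ is almost surely a linear surjection from encoders onto the matrices supported on that pattern. The rank of the masked matrix is unchanged by rescaling encoder rows. By (M2), on the event of Step 3 the random encoder therefore has $\operatorname{rank}Z=\nu(\mathcal P)$ almost surely.

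If $c<c_k$, this rank is $n$, so $W_D=W_rZ^+$ has zero loss. Theorem 3.1 covers all interior local minima. A union bound gives $\max|(W_EW_p)_{id}|=O(\sqrt{\log m/n_p})=o(1)$.

If $c>c_k$, we apply Theorem 3.5 with $\eta=o(\sqrt n)$. Its first part bounds the loss from below throughout the region. Its second part gives the matching upper bound at the random encoder and at every interior local minimum. ∎
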